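# ACCELERATED LINEAR CONVERGENCE AND A LOWER BOUND FOR STRONGLY PSEUDOMONOTONE EQUILIBRIUM PROBLEMS OF LIPSCHITZ TYPE

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study $\beta$-strongly pseudomonotone equilibrium problems in a real Hilbert space. The bifunction $f$ is weakly upper semicontinuous in its first variable, closed and convex in its second, and of Lipschitz type with constants $L_1,L_2$. Put $\kappa=\sqrt{\max\{L_1,\beta\}\max\{L_2,\beta\}}/\beta$. Given these constants and a bound on the initial error, we compute an $\varepsilon$-solution with $\kappa^{1+o(1)}\ln(2\Omega/\varepsilon^2)$ strongly convex programs and evaluations of $f$, where $\Omega$ measures the initial distance and gap. If $L_1,L_2\ge\beta/2$ and the space is infinite dimensional, the exponent of $\kappa$ is optimal among deterministic methods that access $f$ through the functions $f(x,\cdot)$. In particular, for the class $L_2<\beta\le L_1$ considered by Duc, Muu and Quy, the optimal exponent of $L_1/\beta$ in this model is $1/2$.

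**Key words:** *strongly pseudomonotone equilibria, Lipschitz-type condition, acceleration, convergence rate, lower bound.*

**Mathematics Subject Classification:** *65K15, 90C33, 90C60.*

## 1 Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $\mathcal H$, and let $f:C\times C\to\mathbb R$ vanish on the diagonal. We are concerned with the problem

$$\text{Find } x^*\in C:\quad f(x^*,z)\ge0\quad\forall z\in C. \tag{EP}$$

It contains convex programs, variational inequalities and Nash games as special cases [2].

Many methods for (EP) proceed by fixing the first argument of $f$ and solving a strongly convex program in the second. Their rates are usually derived from the Lipschitz-type condition of Mastroeni [10]:

$$f(x,z)\le f(x,y)+f(y,z)+L_1\|x-y\|^2+L_2\|y-z\|^2\quad\forall x,y,z\in C. \tag{1.1}$$

Linear convergence for strongly monotone problems was studied in [11]. Duc, Muu and Quy [4] obtained it for $\beta$-strongly pseudomonotone problems with $L_2<\beta$. Their bound is of order $L_1/(\beta-L_2)$ programs per digit of accuracy. Golden ratio algorithms also converge linearly [6, 7], and the one in [7] needs no relation between $L_2$ and $\beta$. Its guaranteed stepsize, like that of the extragradient method [14], is of order $1/\max\{L_1,L_2\}$. We know of no published bound for this class that is sublinear in $L_1/\beta$.

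For a variational inequality with a Lipschitz operator, only the product $L_1L_2$ matters, because either constant can be traded for the other. For a strongly pseudomonotone bifunction this trade can be impossible, as the example at the end of Section 4 shows. It is therefore not clear whether the difficulty of (EP) is governed by the maximum of the two constants or by their geometric mean.

We prove that, for $L_1,L_2\ge\beta/2$, it is the geometric mean, up to a subpolynomial factor. Set

$$\kappa:=\frac{\sqrt{\max\{L_1,\beta\}\,\max\{L_2,\beta\}}}{\beta}. \tag{1.2}$$

Assume (1.1) and the hypotheses of the existence theorem of [4]. Theorem 4.7 shows that $\kappa^{1+o(1)}$ programs per digit suffice. Theorem 4.8 shows that in infinite dimensions, deterministic methods based on the functions $f(x,\cdot)$ need order $\sqrt{L_1L_2}/\beta$ of them per digit. For $L_2<\beta\le L_1$, the factor $L_1/(\beta-L_2)$ is thus replaced by $(L_1/\beta)^{1/2+o(1)}$.

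The result concerns worst-case complexity. The algorithm uses $\beta,L_1,L_2$ and exact subproblem solutions, and its absolute constants are far too large for practical use.

The main new tool is an order property of the functions $f(x,\cdot)$. Up to errors proportional to $\sqrt{L_1L_2}$, they increase as $x$ moves downhill. A planar argument based on pseudomonotonicity shows that successive increases accumulate, even when they occur at different arguments. The algorithm produces such increases whenever it fails to approach the solution.

Several ingredients come from earlier work. Balancing a short step against a long one is the principle of Nesterov's acceleration [13, 1]. Maintaining a ball around the solution is as in [3]. Projections onto the sets $\{f(x,\cdot)\le0\}$ were used in [8], and midpoint averaging goes back to [9]. The lower bound is the classical resisting oracle argument [12].

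Section 2 lists the assumptions and settles the easy case $L_1\le L_2$. Section 3 proves the order property. Section 4 contains the algorithm, its rate, the lower bound and the example.

## 2 Preliminaries

**Definition 2.1.** The bifunction $f$ is *$\beta$-strongly pseudomonotone* on $C$, where $\beta>0$, if
$$f(x,y)\ge0\ \Longrightarrow\ f(y,x)\le-\beta\|x-y\|^2\quad\forall x,y\in C.$$

We assume throughout that

- **(A1)** $f(\cdot,y)$ is weakly upper semicontinuous for every $y\in C$;
- **(A2)** $f(x,\cdot)$ is convex and lower semicontinuous for every $x\in C$;
- **(A3)** $f$ is $\beta$-strongly pseudomonotone and satisfies (1.1).

Then (EP) has a unique solution $x^*$ [4, Proposition 3.2]. Moreover $f(x,x^*)\le-\beta\|x-x^*\|^2$, so $x^*$ belongs to each of the closed convex sets
$$S(x):=\{z\in C: f(x,z)\le0\}.$$
An *$\varepsilon$-solution* is a point within distance $\varepsilon$ of $x^*$. We write $P_S$ for the projection onto $S$ and $B(a,r)$ for a closed ball.

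We need two classical facts about a polytope $Y\subseteq C$. By Ky Fan's inequality [5], there is $u\in Y$ with $f(u,z)\ge0$ for all $z\in Y$. By [15, Theorem 10.2] and (A2), each $f(x,\cdot)$ is continuous on $Y$.

For $a\in C$ and $\lambda>0$, let
$$s_\lambda(a):=\operatorname{argmin}\{\lambda f(a,z)+\tfrac12\|z-a\|^2: z\in C\}.$$

**Lemma 2.2.** *Let $y=s_\lambda(a)$, $z\in C$ and $0<t\le1$. Then*
$$\lambda[f(a,z)-f(a,y)]\ge\langle a-y,z-y\rangle, \tag{2.1}$$
$$f(y,z)\ge\frac1\lambda\langle a-y,z-y\rangle-\frac{L_1}{t}\|a-y\|^2-tL_2\|z-y\|^2. \tag{2.2}$$

*Proof.* Inequality (2.1) is the optimality condition for $y$. Apply it at $z_t=y+t(z-y)$, and bound $f(a,z_t)-f(a,y)$ by (1.1). Since $f(y,z_t)\le tf(y,z)$, division by $t$ gives (2.2). $\square$

Thus $L_2$ can be reduced at the expense of $L_1$. This suffices for the extragradient method of [14] when $L_2$ is the larger constant.

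**Proposition 2.3.** *Suppose that $\beta\le L_1\le L_2$, and put $\lambda=1/(4\sqrt{L_1L_2})$. Let $y=s_\lambda(a)$, and let $a^+$ minimize $\lambda f(y,\cdot)+\frac12\|\cdot-a\|^2$ on $C$. Then*
$$\|a^+-x^*\|^2\le\Big(1-\frac1{4\kappa}\Big)\|a-x^*\|^2.$$

*Proof.* The optimality condition for $a^+$ gives
$$\|a^+-x^*\|^2\le\|a-x^*\|^2-\|a^+-a\|^2+2\lambda[f(y,x^*)-f(y,a^+)].$$
By (2.2) with $t=\sqrt{L_1/L_2}$,
$$2\lambda f(y,a^+)\ge\tfrac12\|a-y\|^2+\tfrac12\|a^+-y\|^2-\|a^+-a\|^2.$$
Hence the squared distance decreases by at least $\frac12\|a-y\|^2+\frac1{2\kappa}\|y-x^*\|^2\ge\frac1{4\kappa}\|a-x^*\|^2$. $\square$

We may replace each $L_i$ by $\max\{L_i,\beta\}$, so only the case $\beta\le L_2\le L_1$ remains. We then enlarge $L_1$ until $\sqrt{L_1/L_2}$ is an integer $M$, which at most doubles $\kappa$. From here through Theorem 4.6 we therefore assume

$$L_1=M\ell,\qquad L_2=\ell/M\ge\beta,\qquad \kappa=\ell/\beta\ge M, \tag{2.3}$$

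and we put $h:=\sum_{i=1}^M1/i$.

## 3 An Order Property

In this section $X\subseteq C$ is a convex set of diameter at most $R$, where $R>0$, and $E:=\ell R^2$. For $x,y\in C$ and $\gamma\in\mathbb R$ we write
$$x\preceq_\gamma y\quad\text{if}\quad f(x,z)\le f(y,z)+\gamma\quad\forall z\in X.$$
The errors $\gamma$ add when such relations are composed.

An oriented segment $[x,y]$ is *descending* if $f(z,y)\le0$ for all $z\in[x,y]$. By convexity, its subsegments with the same orientation are then descending too. If $u$ solves the equilibrium problem on a convex set containing $x$, then $[x,u]$ is descending.

**Lemma 3.1.** *(i) If $q_0,\dots,q_n\in X$ and $\|q_i-q_{i-1}\|\le R/M$ for all $i$, then $q_0\preceq_\gamma q_n$ with*
$$\gamma=\sum_{i=1}^nf(q_{i-1},q_i)+\frac{2nE}{M}.$$
*(ii) If $[x,y]\subseteq X$ is descending, then $x\preceq_{2E}y$.*

*Proof.* For $z\in X$, (1.1) gives $f(q_{i-1},z)\le f(q_{i-1},q_i)+f(q_i,z)+2E/M$. Summing proves (i). For (ii), divide the segment into $M$ equal parts. $\square$

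We next construct a point that dominates two given points $x,y\in C$. Put $p_i=x+\frac iM(y-x)$. If $i\ge2$ and $f(p_i,p_{i-1})>0$, then $f(p_{i-1},p_i)<0$, and convexity gives $f(p_{i-1},p_{i-2})>0$. So the indices $i\in\{1,\dots,M\}$ with $f(p_i,p_{i-1})>0$ form a set $\{1,\dots,j\}$, possibly with $j=0$.

The *join* $J(x,y)$ is the projection of $x$ onto $[x,p_j]\cap S(p_j)$. Computing it takes at most $1+\log_2M$ evaluations of $f$, to find $j$ by bisection, and one program in one variable.

**Lemma 3.2.** *Let $x,y\in X$ and $m=J(x,y)$. Then $[x,m]$ is descending, $x\preceq_{2E}m$ and $y\preceq_{2E}m$.*

*Proof.* If $z\in[x,m]$ and $z\ne m$, then $f(p_j,z)>0$. Hence $f(z,p_j)\le0$, and $f(z,m)\le0$ by convexity. This proves the first two claims.

For the third, apply Lemma 3.1(i) to the chain $p_M,\dots,p_j$, followed by $m$ if $j\ge1$. In that case $m\in[p_{j-1},p_j]$, while $m=p_0$ if $j=0$. The chain has at most $M$ steps, and $f\le0$ on each of them. $\square$

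The next lemma gives comparisons in the opposite direction.

**Lemma 3.3.** *Let $a,u\in X$ and $p(t)=a+t(u-a)$.*

*(i) If $0<t\le t'\le1$, then $p(t')\preceq_\gamma p(t)$ with $\gamma=(t'/t-1)f(p(t),a)+6E$.*

*(ii) If $[a,u]$ is descending, then $u\preceq_\gamma a$ with $\gamma=hf(u,a)+4hE$.*

*Proof.* Put $\psi(\sigma)=f(p(\sigma),a)/\sigma$. By convexity,
$$f(p(\sigma'),p(\sigma))\le(\sigma'-\sigma)\psi(\sigma')\qquad(0\le\sigma\le\sigma'\le1,\ \sigma'>0). \tag{3.1}$$

(i) Let $0<\sigma\le\sigma'\le\min\{1,\sigma(1+1/M)\}$. Inequality (1.1) for $(p(\sigma'),p(\sigma),a)$, together with (3.1), gives
$$\sigma'\psi(\sigma')\le(\sigma'-\sigma)\psi(\sigma')+\sigma\psi(\sigma)+2\sigma^2E/M.$$
That is, $\psi(\sigma')\le\psi(\sigma)+2\sigma E/M$.

Iterate this along $\sigma_i=t(1+1/M)^i$. Since $\sigma_i/M=\sigma_{i+1}-\sigma_i$, the sum of $\sigma_i/M$ over those $i$ with $\sigma_i<1$ is at most $2$. Thus $\psi\le\psi(t)+4E$ on $[t,1]$. Now go from $p(t')$ to $p(t)$ in $M$ equal steps, and use (3.1) and Lemma 3.1(i).

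(ii) By (3.1) and Lemma 3.1(ii),
$$f\big(p(\tfrac iM),p(\tfrac{i-1}M)\big)\le\tfrac1i f\big(p(\tfrac iM),a\big)\le\tfrac1i\big(f(u,a)+2E\big).$$
Sum over $i$ and apply Lemma 3.1(i). $\square$

We now show that a triangle can be crossed in few steps without going up or down.

**Lemma 3.4.** *Let $T=\operatorname{conv}\{u,x,y\}\subseteq X$, and suppose that $f(u,z)\ge0$ for all $z\in T$. For every $p\in[u,x]$ there is $q\in[x,y]\cup[y,u]$ with $p\preceq_{8E}q$ and $q\preceq_{8E}p$.*

*Proof.* Put $Z=[x,y]\cup[y,u]$. If $p\in Z$, take $q=p$. This covers degenerate triangles. Otherwise we work in the plane of $T$. Let $\omega$ be the polar angle about $u$, increasing from $0$ on $[u,x]$ to a value less than $\pi$ on $[u,y]$.

Set $q_0=p$, and suppose that $q_i\in T\setminus Z$ has been constructed. Rotate a unit vector continuously from the direction $q_i-u$ to the direction $u-q_i$, through the side on which $\omega$ increases. In each direction, move from $q_i$ until the distance $R/M$ is covered or $Z$ is reached.

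The endpoint lies in $T$. It differs from $q_i$ and depends continuously on the direction, because $q_i$ lies strictly inside the half-planes of $T$ bounded by the lines $xy$ and $yu$.

Since $f(q_i,u)<0$, convexity shows that $f(q_i,\cdot)$ is positive at the first endpoint and negative at the last. By continuity it vanishes at an intermediate endpoint, which we call $q_{i+1}$. Then
$$f(q_i,q_{i+1})=0,\qquad f(q_{i+1},q_i)\le0,\qquad\omega(q_{i+1})>\omega(q_i),$$
and either $\|q_{i+1}-q_i\|=R/M$ or $q_{i+1}\in Z$.

For three consecutive points, write $q_i-u=\lambda(q_{i-1}-u)+\mu(q_{i+1}-u)$ with $\lambda,\mu>0$. If $\lambda+\mu<1$, then
$$0=f(q_i,q_i)\le\lambda f(q_i,q_{i-1})+\mu f(q_i,q_{i+1})+(1-\lambda-\mu)f(q_i,u)<0,$$
which is impossible. So the simple polygon with vertices $u,q_0,\dots,q_n$ has no reflex angle and is convex.

This polygon lies in $T$, so its perimeter is at most that of $T$, hence at most $3R$. The construction therefore reaches $Z$ within $3M+1\le4M$ steps. Apply Lemma 3.1(i) to the chain and to its reverse. $\square$

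The following proposition says that increases of $f(x,\cdot)$ along a descending polygon add up, with only a logarithmic loss.

**Proposition 3.5.** *Let $x_0,\dots,x_b\in X$, with every $[x_{i-1},x_i]$ descending. Let $0<\eta<1$, $\gamma\ge12bE$ and $w\ge8\gamma$. Suppose that*

*(a) $p\preceq_\gamma x_i$ for all $i\ge1$ and all $p\in X\cap B(x_0,\eta R)$;*

*(b) there are a set $I\subseteq\{1,\dots,b\}$ with $N\ge1+2\ln(1/\eta)$ elements and points $z_i\in X$ such that $f(x_i,z_i)\ge f(x_{i-1},z_i)+w$ for $i\in I$.*

*Then*
$$f(x_b,x_0)\ge\frac{(N-1)w}{8\ln(1/\eta)}.$$

*Proof.* Let $u$ solve the equilibrium problem on $\operatorname{conv}\{x_0,\dots,x_b\}$, and put $p(t)=x_0+t(u-x_0)$. All edges of the path $x_0,\dots,x_b,u$ are descending.

Start at $p(t)$ and apply Lemma 3.4 in the triangles $\operatorname{conv}\{u,x_{i-1},x_i\}$, $i=1,2,\dots$, until this path is reached. We obtain a point $q$ on the path with $p(t)\preceq_{8bE}q$ and $q\preceq_{8bE}p(t)$. Each $x_i$ comes either before or after $q$ on the path. Since $8b+2(b+1)\le12b$, Lemma 3.1(ii) gives, for all $t\in[0,1]$ and all $i$,
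$$p(t)\preceq_\gamma x_i\qquad\text{or}\qquad x_i\preceq_\gamma p(t). \tag{3.2}$$

For $i\ge1$ let $A_i=\{t\in[\eta,1]:p(t)\preceq_\gamma x_i\}$ and $t_i=\sup A_i$. By (a), $\eta\in A_i$. For $t\in A_i$,
$$f(p(t),x_0)\le f(x_i,x_0)+\gamma\le f(x_b,x_0)+2\gamma=:W.$$
Also $x_j\preceq_\gamma p(t')$ for $t_j<t'\le1$, by (3.2). This relation always holds for $t'=1$, because $[x_j,u]$ is descending.

Use Lemma 3.3(i) with $t\in A_i$ tending to $t_i$ and $t'$ decreasing to $\max\{t_i,t_j\}$. If this maximum is $1$, take $t'=1$. We get
$$f(x_j,z)\le f(x_i,z)+W\,(t_j/t_i-1)_++3\gamma\qquad\forall z\in X.$$

Now let $i<j$ belong to $I$. Since $x_i\preceq_\gamma x_{j-1}$, condition (b) gives $f(x_j,z_j)\ge f(x_i,z_j)+w-\gamma$. Therefore
$$W(t_j/t_i-1)_+\ge w-4\gamma\ge w/2.$$
Hence $W>0$ and $t_j\ge(1+\xi)t_i$, where $\xi=w/(2W)$.

All the $t_i$ lie in $[\eta,1]$, so
$$\ln(1+\xi)\le\frac{\ln(1/\eta)}{N-1}\le\frac12 .$$
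Thus $\xi\le1$, and consequently $\xi/2\le\ln(1+\xi)$. It follows that
$$W\ge\frac{(N-1)w}{4\ln(1/\eta)}\ge\frac w2\ge4\gamma .$$
Finally, $f(x_b,x_0)=W-2\gamma\ge W/2$. $\square$

## 4 The Algorithm and Its Convergence Rate

### 4.1 A Recursive Algorithm

Choose integers $K\ge7$ and $b\ge3$ such that
$$b^{K-6}\ge\kappa,\qquad b\ge\Lambda^K,\quad\text{where }\Lambda:=128K\ln b. \tag{4.1}$$
A suitable choice is given in the proof of Theorem 4.7. Condition (4.1) implies $b\ge896$, $b\ge4^K$ and $h\le K\ln b\le b/128$. Put
$$\rho=\frac1{4\beta\kappa^2},\qquad\theta=b^{2-K},\qquad\nu=b^{-2-K}.$$
By (2.3) and (4.1),
$$\rho L_1\le\tfrac14,\quad\rho L_2\le\tfrac1{4\kappa},\quad\max\{64,M\}\,\theta^2\le\nu,\quad\theta\nu\kappa^2\le b^{-12},\quad\theta^2\nu\kappa^3\le b^{-16}. \tag{4.2}$$

The procedures below take a *center* $a\in C$ and a number $U>0$ that bounds $\|a-x^*\|^2$. They return a new pair $(a^+,U^+)$ and a *low point* $x\in C$.

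**Procedure 4.1.** The call $\mathcal P_0(a,U)$ consists of three steps.

*Step 1 (Short step).* Compute
$$g=\frac{a-s_\rho(a)}{\rho},\qquad\tau=\frac{\beta U}{\max\{\beta^2U,\,4\|g\|^2\}},$$
$$y=\operatorname{argmin}\big\{\rho f(a,z)+\tfrac12\|z-a\|^2:\ z\in C\cap B(a,8\theta\sqrt U)\big\}.$$

*Step 2 (Long step).* Compute
$$\hat v=s_{2\nu/\beta}(a),\qquad G=-f(a,\hat v),\qquad v=a+\frac{\beta U}{\max\{\beta U,2G\}}(\hat v-a).$$

*Step 3 (Update).*

- a) If $2G\le\beta U$ and $\tau\beta<8\nu$, set $a^+=\hat v$ and $U^+=(1-2\nu)U$.
- b) Otherwise set $a^+=P_C(a-\tau g)$ and $U^+=(1-\tau\beta/4)U$.

Return $a^+$, $U^+$ and $x=J(J(a,v),y)$.

For $k\ge1$, the call $\mathcal P_k(a,U)$ sets $a_0=x_0=a$ and $U_0=U$. For $i=1,\dots,b$ it computes
$$(a_i',U_i,y_i)=\mathcal P_{k-1}(a_{i-1},U_{i-1}),\qquad x_i=J(x_{i-1},y_i),\qquad a_i=P_{S(x_i)}(a_i').$$
It returns $a^+=(a_0+a_b)/2$, $U^+=(U_0+U_b)/2$ and $x=x_b$.

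**Algorithm 4.2.** *Initialization:* Take $a^0\in C$ and $D>0$ with $\|a^0-x^*\|\le D$. Set $U^0=D^2$.

*Round $j=0,1,\dots$:* Compute $(a',U^{j+1},\bar x)=\mathcal P_K(a^j,U^j)$, and set $a^{j+1}=P_{S(\bar x)}(a')$.

A pair $(a,U)$ is *valid* if $\|a-x^*\|^2\le U$. We measure progress by
$$V(a,U)=\|a-x^*\|^2+2U,$$
which lies between $2U$ and $3U$ for valid pairs.

A call of $\mathcal P_k$ has *depth* $k$, and its *gain* is $\Delta=V(a,U)-V(a^+,U^+)$. Its *children* are the $b$ calls of $\mathcal P_{k-1}$ that it makes. Its *points* are the input centers, the points $y,v$ and the joins occurring in it or in any nested call.

**Lemma 4.3.** *Consider a call of depth $k$ with valid input $(a,U)$. All pairs produced in it are valid, with second component at most $U$, and $\|a^+-a\|^2\le\Delta$. Moreover:*

*(i) If $k=0$, then $\Delta\ge\tau\beta U/4$. If in addition $\Delta<2\nu U$, then $f(a,v)\le-\beta U/2$ and $\Delta\ge2\tau\langle g,a-x^*\rangle$.*

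*(ii) If $k\ge1$, the gains of the children sum to at most $2\Delta$, and $V(a_i,U_i)\ge V(a,U)-2\Delta$ for all $i$.*

*(iii) The points of the call lie within distance $\sqrt{\nu U}+5\sqrt{2^kb\Delta}$ of $a$. The points $y,v$ of a call of depth $0$ lie within distance $\sqrt{\nu U}$ of its center.*

*Proof.* Let $k=0$, $d=\|a-x^*\|$ and $s=s_\rho(a)$. Apply (2.2) with $z=x^*$ and $t=\beta/(2L_2)$, and use $\langle g,a-s\rangle=4\beta\kappa^2\|a-s\|^2$. This gives
$$\alpha:=\langle g,a-x^*\rangle\ge\tfrac\beta2\|s-x^*\|^2+2\beta\kappa^2\|a-s\|^2\ge\tfrac\beta4d^2. \tag{4.3}$$

In case b), we have $\|a^+-a\|^2\le\tau^2\|g\|^2\le\tau\beta U/4=U-U^+$. Since $\tau\beta\le1$,
$$\|a^+-x^*\|^2\le d^2-2\tau\alpha+\tau\beta U/4\le U^+.$$
The first of these inequalities also gives $\Delta\ge2\tau\alpha+U-U^+$.

By (2.1), $\|\hat v-a\|^2\le2\nu G/\beta$. In case a) this is at most $U-U^+$, and (2.1) with $z=x^*$ yields
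$$\|\hat v-x^*\|^2\le(1-4\nu)d^2+4\nu G/\beta\le(1-4\nu)d^2+2\nu U\le U^+.$$
Hence $\Delta\ge2\nu U=U-U^+$.

In both cases $\Delta\ge U-U^+\ge\tau\beta U/4$. If $2G\le\beta U$, then also $U-U^+\ge2\nu U$. So $\Delta<2\nu U$ forces $2G>\beta U$ and case b), and convexity gives $f(a,v)\le-\beta U/2$. This proves (i). The definition of $v$ gives $\|v-a\|^2\le\nu U$, and (4.2) gives $\|y-a\|^2\le\nu U$.

Let $k\ge1$, and argue by induction. The projection onto $S(x_i)$ preserves validity and lowers $V$ by some $\pi_i\ge\|a_i-a_i'\|^2$. Let $\Delta_i$ be the gain of the $i$th child, and put $\Sigma=\sum_i(\Delta_i+\pi_i)$. By the parallelogram identity, the output is valid and
$$\Delta=\tfrac12\Sigma+\|a^+-a\|^2.$$
This proves $\|a^+-a\|^2\le\Delta$ and (ii).

Finally,
$$\|a_i-a\|\le\sum_j(\sqrt{\Delta_j}+\sqrt{\pi_j})\le2\sqrt{b\Delta},$$
and joins lie on segments between points already considered. So (iii) holds with radius $\sqrt{\nu U}+c_k\sqrt\Delta$, where $c_0=0$ and $c_k=2\sqrt b+\sqrt2\,c_{k-1}$. This recursion gives $c_k\le5\sqrt{2^kb}$. $\square$

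By (4.3), one may take $D=4\|g\|/\beta$, with $g$ computed at $a^0$. If this $g$ vanishes, then $a^0=x^*$.

### 4.2 Convergence Rate

Fix a round. Denote its input by $(\bar a,\bar U)$, its low point by $\bar x$, and the next center by $\tilde a$. Thus $f(\bar x,\tilde a)\le0$. Put
$$\Gamma=f(x^*,\bar a),\qquad\tilde\Gamma=f(x^*,\tilde a),\qquad X_*=C\cap B(x^*,2\sqrt{\bar U}).$$
By Lemma 4.3, $X_*$ contains $\tilde a$ and all points of the round. On $X_*$ we use Section 3 with $R=4\sqrt{\bar U}$ and $E=E_*:=16\ell\bar U$.

A call of depth $k$ in this round is *slow* if its gain is less than
$$\delta_k:=\nu(b/4)^k\bar U.$$
The round is slow if its call of depth $K$ is slow. By Lemma 4.3(ii), a slow call of positive depth has at least $b/2$ slow children. Put
$$R_k^2=b^{k-K}\bar U,\qquad E_k=\ell R_k^2\le b^{k-6}\beta\bar U. \tag{4.4}$$
By Lemma 4.3(iii), the points of a slow call of depth $k$ with center $a$ lie within $6R_k/\sqrt b\le R_k/2$ of $a$. We call $C\cap B(a,R_k/2)$ its *region*. On it we use Section 3 with $R=R_k$ and $E=E_k$.

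In a slow round, repeated use of Lemma 4.3(ii) shows that every call has gain at most $2^K\delta_K<\bar U/8$. It also shows that every input satisfies $V\ge2\bar U-2^{K+1}\delta_K\ge3\bar U/2$. Since $V\le3U$, every call in a slow round satisfies
$$\bar U/2\le U\le\bar U,\qquad\Delta<U/4. \tag{4.5}$$

**Lemma 4.4.** *In a slow round, consider a call of depth $0$ with center $a$. Let $p\in C\cap B(a,b^{-2K}\sqrt{\bar U})$. If the call is slow, allow also $p=a+\theta(x^*-a)$.*

*Suppose that this call equals, or is nested in, a call of depth $k$ with low point $x$. Suppose also that the points of the latter call lie in a convex set $X\subseteq C$ of diameter at most $R$, where $R\ge R_0$. Then, on $X$,*
$$p\preceq_{(4+2kb)E}x.$$
*If $k\ge1$ and the call of depth $0$ belongs to the first child, the same holds with any of $x_1,\dots,x_b$ in place of $x$.*

*Proof.* We first show that $f(y,p)\ge0$. The ball constraint in Step 1 satisfies Slater's condition at $a$. Its Lagrange multiplier shows that $y=s_{\rho'}(a)$ for some $0<\rho'\le\rho$. Moreover
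$$r:=\|y-a\|=\min\{8\theta\sqrt U,\rho\|g\|\}.$$
Use (2.2) with $t=1$, the bound $\|p-y\|^2\le2r^2+2\|p-a\|^2$, and (4.2). We obtain
$$\rho'f(y,p)\ge\tfrac14r^2-\langle a-y,a-p\rangle-2\rho L_2\|p-a\|^2. \tag{4.6}$$
The right side is nonnegative whenever $\|p-a\|\le r/8$.

By (4.5) and Lemma 4.3(i), $\tau\beta<1$. Hence $\tau=\beta U/(4\|g\|^2)$ and $\|g\|>\beta\sqrt U/2$. It follows that
$$r\ge\min\{8\theta,\,1/(8\kappa^2)\}\sqrt U\ge8b^{-2K}\sqrt{\bar U}.$$
This settles the first choice of $p$.

Now let the call be slow, so that $\Delta<\nu\bar U\le2\nu U$, and let $p=a+\theta(x^*-a)$. If $r=8\theta\sqrt U$, then again $\|p-a\|\le r/8$. Otherwise $a-y=\rho g$, and Lemma 4.3(i) gives
$$\langle g,a-x^*\rangle\le4\nu\|g\|^2/\beta,\qquad\beta^2U\le32\nu\|g\|^2.$$
The two subtracted terms in (4.6) are then at most $16\theta\nu\kappa^2r^2$ and $256\theta^2\nu\kappa^3r^2$. By (4.2), their sum is less than $r^2/4$.

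Thus $f(y,p)\ge0$, and so $f(p,y)\le0$. In all cases $\|p-y\|\le16\theta\sqrt U$, whence
$$L_1\|p-y\|^2\le256M\theta^2\ell\bar U\le256\nu\ell\bar U\le E_0\le E.$$
By (1.1), $p\preceq_{2E}y$. By Lemma 3.2, passing from $y$ to the low point of its call costs $2E$. Each further level involves at most $b$ joins and costs at most $2bE$. $\square$

We can now show that a slow round reduces the gap $f(x^*,\cdot)$ by a large factor.

**Proposition 4.5.** *In every round, $\tilde\Gamma\le h\Gamma+b^2\ell\bar U$. In a slow round,*
$$\Gamma\ge\max\{b^4\ell\bar U/2,\ b\tilde\Gamma/8\}.$$

*Proof.* On $X_*$, Lemmas 3.3(ii) and 3.2 give
$$x^*\preceq_{h\Gamma+4hE_*}\bar a\preceq_{2bE_*}\bar x.$$
Evaluate at $\tilde a$. Since $f(\bar x,\tilde a)\le0$ and $16(4h+2b)\le b^2$, the first claim follows.

Suppose that the round is slow. Define
$$w_0=\max\{\beta\bar U/b,\ \theta\tilde\Gamma/4\},\qquad w_k=(b/\Lambda)^kw_0.$$
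By (4.1), $w_k\ge b^{k-1}w_0$ for $0\le k\le K$. We prove by induction that every slow call of depth $k$, with center $a$ and low point $x$, satisfies
$$f(x,a)\ge w_k. \tag{4.7}$$

*Depth $0$.* Let $m=J(a,v)$. By Lemma 4.3(i) and (4.5), $f(a,v)\le-\beta\bar U/4$. On the region of the call, Lemmas 3.2 and 3.3(ii) give
$$0=f(v,v)\le f(m,v)+2E_0\le f(a,v)+hf(m,a)+6hE_0.$$
Since $m\preceq_{2E_0}x$, we obtain from (4.4)
$$f(x,a)\ge\frac{\beta\bar U}{4h}-8E_0\ge\frac{\beta\bar U}{b}.$$
If $\tilde\Gamma<2b^2\ell\bar U$, then $\theta\tilde\Gamma/4\le\beta\bar U/b$, and (4.7) follows.

Suppose instead that $\tilde\Gamma\ge2b^2\ell\bar U$, and put $p=a+\theta(x^*-a)$. On $X_*$, Lemma 4.4 gives $f(p,\tilde a)\le(4+2Kb)E_*$. Lemma 3.3(i), with $u=x^*$, $t=\theta$ and $t'=1$, then gives
$$\tilde\Gamma\le(1/\theta-1)f(p,a)+(10+2Kb)E_*.$$
The last term is at most $b^2\ell\bar U\le\tilde\Gamma/2$. Therefore $f(p,a)\ge\theta\tilde\Gamma/2$.

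Apply Lemma 4.4 once more, now on the region of the call itself. Since $\theta\tilde\Gamma\ge2b^4E_0$,
$$f(x,a)\ge f(p,a)-4E_0\ge\theta\tilde\Gamma/4.$$
This proves (4.7) for $k=0$.

*Depth $k\ge1$.* We apply Proposition 3.5 to $x_0,\dots,x_b$ on the region of the call, with
$$\eta=b^{-2K},\qquad\gamma=b^2E_k,\qquad w=w_{k-1}/2.$$
The segments $[x_{i-1},x_i]$ are descending by Lemma 3.2. By (4.4),
$$w_{k-1}\ge b^{k-3}\beta\bar U\ge b^3E_k,$$
so $w\ge8\gamma$. Clearly $\gamma\ge12bE_k$.

The first nested call of depth $0$ has center $x_0=a$. Since $R_k\le\sqrt{\bar U}$ and $4+2kb\le b^2$, Lemma 4.4 gives condition (a).

For (b), let $I$ index the slow children, and take $z_i=a_{i-1}$. By construction $f(x_{i-1},a_{i-1})\le0$. For $i\in I$, Lemma 3.2 and the induction hypothesis give
$$f(x_i,a_{i-1})\ge f(y_i,a_{i-1})-2E_k\ge w_{k-1}-2E_k\ge w.$$
Also $N-1\ge b/4\ge4K\ln b=2\ln(1/\eta)$. Proposition 3.5 now yields
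$$f(x_b,a)\ge\frac{(b/4)(w_{k-1}/2)}{16K\ln b}=w_k,$$
which completes the induction.

At depth $K$ we have
$$f(\bar x,\bar a)\ge w_K\ge b^{K-1}w_0\ge\max\{b^4\ell\bar U,\ b\tilde\Gamma/4\}.$$
The segment $[\bar x,x^*]$ is descending, so $f(\bar x,\bar a)\le\Gamma+2E_*\le\Gamma+w_K/2$. Hence $\Gamma\ge w_K/2$. $\square$

**Theorem 4.6.** *Assume (A1)–(A3), (2.3) and (4.1). Put $\Omega=D^2+f(x^*,a^0)/\beta$. The iterates of Algorithm 4.2 satisfy*
$$\|a^j-x^*\|^2\le U^j\le2\Omega\exp\Big(-\frac{j}{11b^3}\Big)\qquad\forall j\ge0.$$

*Proof.* Among the first $j$ rounds, let $n_s$ be slow and $n_f$ not slow. Put $\Theta=\ln(2\Omega/U^j)$.

No round increases $V$. A round that is not slow lowers it by at least $\delta_K\ge\bar U/b^3\ge V/(3b^3)$. Thus $2U^j\le3D^2\exp(-n_f/(3b^3))$, and so $n_f\le3b^3\Theta$.

Let $Q_i=\max\{f(x^*,a^i),\,b^2\ell U^i\}$. By Proposition 4.5, every round satisfies $Q_{i+1}\le(h+1)Q_i\le bQ_i$. A slow round satisfies $Q_{i+1}\le8Q_i/b\le Q_i/\sqrt b$. Hence
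$$b^2\ell U^j\le Q_j\le b^{\,n_f-n_s/2}Q_0\le b^{\,n_f-n_s/2}\,b^2\ell\,\Omega .$$
It follows that $n_s\le2n_f+2\Theta$. Therefore $j\le3n_f+2\Theta\le11b^3\Theta$. $\square$

We now return to arbitrary constants $L_1,L_2$.

**Theorem 4.7.** *Assume (A1)–(A3), and define $\kappa$ by (1.2). Let $\beta,L_1,L_2$, a point $a^0\in C$ and a bound $D\ge\|a^0-x^*\|$ be given, and put $\Omega=D^2+f(x^*,a^0)/\beta$. For $0<\varepsilon\le D$, an $\varepsilon$-solution of (EP) can be computed with at most*
$$\kappa\,\exp\Big(c\sqrt{\ln(3\kappa)\,\ln\ln(3\kappa)}\Big)\,\ln\frac{2\Omega}{\varepsilon^2}$$
*strongly convex programs and evaluations of $f$, where $c$ is an absolute constant. Each program involves at most one function $f(x,\cdot)$. The number $\Omega$ need not be known.*

*Proof.* By Proposition 2.3 and the reduction after it, we may assume (2.3). Run Algorithm 4.2 until $U^j\le\varepsilon^2$. By Theorem 4.6 this takes $O(b^3\ln(2\Omega/\varepsilon^2))$ rounds. A round uses $O(b^K)$ programs, projections included, and $O(b^K\ln(2\kappa))$ evaluations.

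For large $\kappa$ take
$$K=\Big\lfloor\tfrac12\sqrt{\ln\kappa/\ln\ln\kappa}\Big\rfloor,\qquad b=\big\lceil\kappa^{1/(K-6)}\big\rceil .$$
With $\zeta=\sqrt{\ln\kappa\,\ln\ln\kappa}$, we have $\ln b=(2+o(1))\zeta$ and $K\ln\Lambda=(\frac12+o(1))\zeta$. So (4.1) holds for all $\kappa\ge\kappa_1$, where $\kappa_1$ is an absolute constant. Moreover
$$b^{K+3}\le2^K\kappa\,b^9=\kappa\,e^{O(\zeta)}.$$
For $\kappa<\kappa_1$, use the values of $K$ and $b$ chosen for $\kappa_1$. $\square$

### 4.3 A Lower Bound

Consider a deterministic method that knows $C,\beta,L_1,L_2,a^0$ and $D$. It chooses points $z_1,\dots,z_N$ one after another, learns the entire function $f(z_i,\cdot)$ at each of them, and outputs a point $z_{N+1}$. The algorithms above are of this kind, with at most one query per program or evaluation.

Bounds of the following form are known for variational inequalities and saddle problems (see [12, 16]). We include the proof for this model.

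**Theorem 4.8.** *Let $C=\mathcal H$ be infinite dimensional, and let $a^0=0$, $D>0$ and $\kappa_0:=\sqrt{L_1L_2}/\beta>1$. For every such method there is a bifunction satisfying (A1)–(A3), with $\|x^*\|=D$ and $f(x^*,a^0)=0$, for which*
$$\|z_{N+1}-x^*\|\ge(1-1/\kappa_0)^{N+1}D.$$
*Hence guaranteeing an $\varepsilon$-solution requires $N+1\ge(\kappa_0-1)\ln(D/\varepsilon)$.*

*Proof.* Put $q=1-1/\kappa_0$. For an orthonormal sequence $\{e_i\}$, let
$$F(x)=\beta\kappa_0\Big(x-q\sum_{i\ge1}\langle x,e_i\rangle e_{i+1}-D\sqrt{1-q^2}\,e_1\Big),\qquad f(x,y)=\langle F(x),y-x\rangle .$$
The affine operator $F$ is $\beta$-strongly monotone and $2\sqrt{L_1L_2}$-Lipschitz. Since
$$f(x,z)-f(x,y)-f(y,z)=\langle F(x)-F(y),z-y\rangle,$$
assumption (A3) holds. The bifunction is continuous, concave in $x$ and affine in $y$, so (A1) and (A2) hold. The solution is $x^*=D\sqrt{1-q^2}\sum_iq^{i-1}e_i$, and $F(x^*)=0$.

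Fix $e_1$. When $z_k$ is proposed, choose $e_{k+1}$ orthogonal to $e_1,\dots,e_k,z_1,\dots,z_k$. After the output, continue the orthonormal sequence orthogonally to all the $z_k$. Then $\langle z_k,e_i\rangle=0$ for $i>k$. So $F(z_k)$ depends only on $e_1,\dots,e_{k+1}$, and all the answers are consistent with the final $f$. Finally,
$$\|z_{N+1}-x^*\|^2\ge\sum_{i\ge N+2}\langle x^*,e_i\rangle^2=q^{2N+2}D^2.$$
The last assertion follows from $\ln(1/q)\le1/(\kappa_0-1)$. $\square$

If $L_1,L_2\ge\beta/2$, then $\kappa\le2\kappa_0$. Also $\Omega=D^2$ for the problems just constructed. Taking $L_2=\beta/2$ for the second statement, we obtain the following.

**Corollary 4.9.** *In infinite dimensions, among deterministic methods that access $f$ through the functions $f(x,\cdot)$, the exponent $1$ of $\kappa$ in Theorem 4.7 is optimal for $L_1,L_2\ge\beta/2$. Over the class of problems satisfying (A1)–(A3) with $L_2<\beta\le L_1$, the optimal exponent of $L_1/\beta$ is $1/2$.*

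We end with an example in which the two constants cannot be balanced, so that Theorem 4.7 does not follow from Proposition 2.3.

Let $A\ge3$ and $C=[0,2]\times[0,1]$. For $x=(x_1,x_2)\in C$ put
$$\varphi_i(x)=Ax_i+\tfrac12\|x\|^2,\qquad\varphi=\max\{\varphi_1,\varphi_2\},\qquad\chi=\frac{(\varphi-A-1)_+^2}{4A}.$$
Define
$$\begin{aligned}
f_1(x,y)&=\varphi(y)-\varphi(x)-\tfrac12\|x-y\|^2,\\
f_2(x,y)&=\max\{\varphi_1(y),\varphi_2(y)-\chi(x)\}-\varphi(x)-\tfrac12\|x-y\|^2,
\end{aligned}$$
and $f=\max\{2f_1,f_2\}$. This bifunction vanishes on the diagonal, is continuous, and is convex in $y$.

Since $f_2\le f_1$, the inequality $f(x,y)\ge0$ implies $f_1(x,y)\ge0$. Then $f(y,x)\le f_1(y,x)\le-\|x-y\|^2$. So $f$ is $1$-strongly pseudomonotone.

The difference $f_1(x,y)-f_2(x,y)$ is at most $\chi(x)$. It vanishes unless $y_1<y_2$, in which case $\varphi(y)\le A+1$. As $\varphi$ is $2A$-Lipschitz, $f_1(x,y)-f_2(x,y)\le A\|x-y\|^2$. Also $(\chi(y)-\chi(x))_+\le(\varphi(y)-\varphi(x))_+$. With $\sigma=\langle x-y,z-y\rangle$, it follows that
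$$\begin{aligned}
f_1(x,z)-f_1(y,z)&=f_1(x,y)+\sigma,\\
f_2(x,z)-f_2(y,z)&\le f_1(x,y)+(\varphi(y)-\varphi(x))_++\sigma\le f(x,y)+(A+\tfrac12)\|x-y\|^2+\sigma .
\end{aligned}$$
Thus (1.1) holds with $L_1=A+3$ and $L_2=\frac12$, and $\kappa=\sqrt{A+3}$.

On the other hand, for $x=(2,0)$, $y=(0,1)$ and $z=(1,0)$ we have
$$f(x,z)=f_1(x,z),\qquad f(y,z)=f_1(y,z),\qquad f(x,y)\le f_1(x,y)-A/4.$$
Every pair of constants admissible in (1.1) therefore satisfies $5L_1+2L_2\ge A/4$. Their maximum is always of order at least $A$, whereas $\kappa$ is of order $\sqrt A$.

## 5 Conclusion

Under (A1)–(A3) with known constants, strongly pseudomonotone equilibrium problems can be solved at a linear rate of $\kappa^{1+o(1)}$ convex programs per digit. For $L_1,L_2\ge\beta/2$ this is optimal, up to the factor $\kappa^{o(1)}$, in the deterministic infinite-dimensional model of Section 4.3. We have not determined whether this factor can be removed, whether the term $f(x^*,a^0)$ is needed inside the logarithm, or what the optimal rate is when one of $L_1,L_2$ is much smaller than $\beta$.
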